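# The Logarithmic Price of KL Geometry on Tame Families in Stochastic Weakly-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $T$ stochastic subgradients, the Moreau stationarity of a given point can be measured to accuracy $T^{-1/2}$. Under a KL inequality with exponent $\theta$, restart methods find a point of stationarity $T^{-\theta/(4\theta-1)}$. KL inequalities are usually derived from semialgebraic or o-minimal structure, so we ask what a KL description is worth when the objective ranges over a family with that structure. For $\theta\in(1/2,1]$, the worst-case minimax rate over $k$-parameter families is $\sqrt{k(2\theta-1)\log T/T}$, asymptotically and up to absolute constants. The KL exponent thus moves from the power of $T$ to the coefficient of a logarithm. At $\theta=1/2$, the corresponding overhead is $k$ times the logarithm of the condition number. One anytime method attains these bounds without knowing any description, and one smooth semialgebraic family for each $k\ge7$ supplies the lower bounds. The results count oracle calls and do not bound running time.

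## 1 Introduction

Restarted stochastic subgradient methods reach Moreau stationarity $O(T^{-\nu_\theta})$, where $\nu_\theta=\theta/(4\theta-1)$, on weakly-convex objectives with KL exponent $\theta$ (Elhishi et al., 2026). The CARP-KL portfolio of Nguyen et al. (2026) competes with this rate, up to logarithms, over the valid descriptions $\kappa=(\theta,c,\Delta)$. Here $c$ is the KL constant and $\Delta$ bounds the initial gap. Its oracle inequality has two main terms. Certifying candidates contributes about $T^{-1/2}$, while generating a good candidate contributes $T^{-\nu_\theta}$.

The usual reason to believe a KL inequality is that the objective is *tame*, meaning definable in an o-minimal structure. All the test objectives of Nguyen et al. are tame. This suggests a question.

> On a tame family of objectives, how much more does it cost to find a nearly stationary point than to certify one, and how does this overhead depend on the KL description?

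The answer is governed by one number. With weak-convexity constant $\rho$ and oracle scale $L$, put
$$
\Lambda_T(\kappa)=\frac{\rho T}{L^2}\min\Big\{\Delta,\ \Big(\frac{L}{c\sqrt T}\Big)^{1/\theta}\Big\}. \tag{1}
$$
For large $T$, the restart rate has order $(L/\sqrt T)\,\Lambda_T^{\nu_\theta}$. We show that on tame families with $k$ parameters the sharp rate is
$$
\frac{L}{\sqrt T}\sqrt{k\log\Lambda_T}.
$$

**Contributions.**

1. **A logarithmic oracle inequality.** An anytime method satisfies $\mathbb E\|\nabla f_{1/(2\rho)}(\widehat x_T)\|^2\le CL^2\big(H_0+k\log(2+\Lambda_T(\kappa))\big)/T$ for every member of the family and every valid $\kappa$. The constant $C$ is absolute. The ambient dimension and the complexity of the defining formulas enter only through the additive constant $H_0$.

2. **A matching lower bound.** One semialgebraic family of smooth objectives requires the full product $k\log\Lambda_T$. The bound covers $\theta>1/2$, the endpoint $\theta=1/2$, and the case without a KL inequality.

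3. **Lipschitz reparametrization of tame families.** Every bounded definable family of uniformly Lipschitz functions on a ball is a Lipschitz image, in the supremum norm, of a bounded definable set. This gives covering numbers with exponent $k$, with no regularity assumed in the original parameters.

## 2 Related Work and Positioning

**Weakly-convex optimization and KL restart.** The baseline stationarity rate is $T^{-1/4}$ (Davis and Drusvyatskiy, 2019). Elhishi et al. (2026) obtain the envelope gap $T^{-1/(4\theta-1)}$ and prove it minimax optimal, using the lower bounds of Masiha et al. (2026). Their hard instances grow with the budget. The faster gap rate $T^{-1/(2\theta)}$ is available through variance reduction when the stochastic gradients are smooth on average (Fatkhullin et al., 2022). We obtain that exponent for nonsmooth tame families with only a second-moment oracle.

**Tameness and convexity.** Kurdyka (1998) proved KL inequalities for definable functions. Tameness also gives convergence and rates for subgradient methods (Davis et al., 2020; Chzhen and Schechtman, 2026). Those works analyze particular methods on a fixed objective. For convex objectives, Foster et al. (2019) show that small gradients cost $\epsilon^{-2}$ calls up to logarithms, and use noisy binary search to show that a logarithm is necessary. We know of no earlier minimax result for stationarity over tame families.

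**Sources of the techniques.** Our certificate and upper-confidence selection come from Nguyen et al. (2026). The weight update is weighted majority (Littlestone and Warmuth, 1994). Learning a model only along the queries needed for a decision is an established idea, used for succinct search problems by Komargodski et al. (2019) and for interactive decisions by Foster et al. (2021). Random accuracy levels come from multilevel Monte Carlo, which Asi et al. (2021) apply to proximal points.

Onshuus and Quiroz (2015) bound the entropy of definable classes through VC density. Our supremum-norm argument instead uses barycentric spanners (Awerbuch and Kleinberg, 2008). Our lower bound borrows chains and Bernoulli masking from Arjevani et al. (2023). Its new ingredient is an alternation of two scales that forces $\Omega(k)$ noisy searches to be performed in sequence.

## 3 Setting and Why Tame Families Are Nontrivial

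Fix a nonempty closed convex set $X\subseteq\mathbb R^d$, possibly unbounded, and a point $x_0\in X$. An *objective* is a function $f=g+\iota_X$ with $f^\star=\inf f>-\infty$, where $g$ is proper, lower semicontinuous, $\rho$-weakly convex, and finite on $X$. Each oracle call uses a fresh sample, and for all $x\in X$,
$$
\mathbb E\,G(x,\xi)\in\partial g(x),\qquad \mathbb E\|G(x,\xi)\|^2\le L^2. \tag{O}
$$
The constants $\rho,L>0$ are known. Write
$$
F(x)=\min_{y\in X}\{g(y)+\rho\|y-x\|^2\},\qquad S(x)=\|\nabla F(x)\|.
$$
The envelope $F$ has a $2\rho$-Lipschitz gradient on $\mathbb R^d$ and infimum $f^\star$. Projection onto $X$ does not increase distances to points of $X$. Hence
$$
S(x)^2\le4\rho\,(F(x)-f^\star),\qquad F(\Pi_Xx)\le F(x). \tag{2}
$$
Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Descriptions.** A triple $\kappa=(\theta,c,\Delta)$ with $\theta\in[1/2,1]$, $c\ge0$, and $\Delta>0$ is *valid* for $f$ if
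$$
F(x_0)-f^\star\le\Delta,\qquad S(x)\ge c\,(F(x)-f^\star)^\theta\quad\text{for all }x\in X.
$$
The choice $c=0$ imposes no KL inequality, and the minimum in (1) is then $\Delta$.

**Tame families.** A family of objectives $\mathcal F=\{f_p:p\in P\}$, with $P\subseteq\mathbb R^k$ and $k\ge1$, is *tame with $k$ parameters* if the map $(p,x)\mapsto f_p(x)$ on $P\times X$ is definable in an o-minimal expansion of the real field. This covers semialgebraic formulas and formulas that also use $\exp$ and $\log$. Define
$$
\operatorname{Risk}_T(\mathcal F,\kappa)=\inf_{\text{methods}}\ \sup_{f,G}\ \big(\mathbb E\,S(\widehat x_T)^2\big)^{1/2}.
$$
The infimum is over randomized methods that make at most $T$ calls and return a point of $X$. The supremum is over members for which $\kappa$ is valid and over oracles satisfying (O).

**Probes.** We use two results of Nguyen et al. (2026, Appendix D). First, $S\le4L$ on $X$. Second, for $x\in X$, taking $n\ge0$ projected stochastic subgradient steps on the proximal subproblem gives a point $y_n$ such that $V=2\rho(x-y_n)$ satisfies
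$$
\mathbb E\|V-\nabla F(x)\|^2\le\frac{1056L^2}{n+32}. \tag{3}
$$
With $n=\lfloor1056L^2/\eta^2\rfloor$, we call $V$ an *$\eta$-probe* at $x$. Its mean squared error is at most $\eta^2$.

### 3.1 Why tame families are nontrivial

First, $P$ need not be compact and $p\mapsto f_p$ need not be continuous. Members can hide features at arbitrarily small scales, and the worst member changes with $T$. We therefore cannot begin by estimating the parameter.

Second, probes are biased and have only two controlled moments. Routine debiasing or a union bound would add logarithms as large as the quantity we want to determine.

Third, a global discretization of the family would cost $\log T$ for every $\theta$. To see the description, we need local covering bounds that are uniform over locations and scales.

## 4 Certified Mixture Restart

The method, CMR, keeps weights on finitely many candidate envelopes and probes an approximately stationary point of their mixture. If the true envelope has a large gradient there, then the candidates must predict that gradient badly on average, and their weights can be reduced.

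**Dictionaries.** Let $z\in X$ and $D,\epsilon>0$. A *$(z,D)$-dictionary* is a finite set $\mathcal N$ of envelopes $F_j$ of objectives with $F_j(z)-f_j^\star\le D$. It *$\epsilon$-covers* $F$ if some $F_j\in\mathcal N$ satisfies
$$
\|\nabla F_j(x)-\nabla F(x)\|\le\epsilon\qquad\text{whenever }\|x-z\|\le D/\epsilon.
$$

> **Algorithm 1: Mixture search.**
>
> **Input:** $z,D,\epsilon$, a nonempty $(z,D)$-dictionary $\mathcal N$, and an integer $H\ge\max\{1,\log|\mathcal N|\}$.
>
> Choose an integer $A\ge0$ with $2^A\epsilon\ge4L+\max_j\sup_{\|x-z\|\le D/\epsilon}\|\nabla F_j(x)\|$. Set $\Gamma=2^{A+1}-1$ and give each $F_j$ weight one. For $t=1,\dots,\Gamma H$:
>
> 1. Let $\mu_t$ be the normalized weights. Choose $u_t\in X$ minimizing $\sum_j\mu_t(j)F_j(u)+\epsilon\|u-z\|$.
> 2. Independently draw $a\in\{0,\dots,A\}$ with probability $2^a/\Gamma$.
> 3. Take $2a+1$ independent $(2^a\epsilon/4)$-probes $V_b$ at $u_t$.
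> 4. Halve the weight of each $j$ with $\operatorname{median}_b\|\nabla F_j(u_t)-V_b\|>2^{a+1}\epsilon$.
>
> Return $u_t$ for a uniformly random $t$.

The outer method uses the dictionaries $\mathcal N(z,D,\epsilon)$ and the integer $H_0$ supplied by Lemma 2 below.

> **Algorithm 2: CMR.**
>
> **Input:** $\mathcal F,x_0,\rho,L$.
>
> In phase $i=1,2,\dots$, set $\epsilon_i=2^{-i}L$ and run trials $j=0,1,\dots$ until a point is accepted. In trial $j$, set
> $$D=\rho^{-1}\epsilon_i^2\exp(2^jH_0/k),\qquad H=2^{j+1}H_0,$$
> and do the following for each $z\in\{x_0,x_{i-1}\}$:
>
> 1. Run Algorithm 1 with accuracy $\epsilon_i$ and dictionary $\mathcal N(z,D,\epsilon_i)$ to obtain $u$. If the dictionary is empty, take $u=z$.
> 2. Take three fresh $(2^{-j/2}\epsilon_i)$-probes at $u$. If the median of their norms is at most $2^{12}\epsilon_i$, accept $x_i=u$.
>
> After $T$ calls, $\widehat x_T$ is the last accepted point, or $x_0$ if there is none.

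### 4.1 Proof-critical design choices

**Coarse probes are frequent.** A discrepancy of size $2^a\epsilon$ is tested with frequency proportional to $2^a$, at cost proportional to $(2a+1)4^{-a}$. The expected loss of weight is then at least linear in the discrepancy, while the costs form a convergent series.

**There are two centers.** The center $x_0$ uses the gap bound. The center $x_{i-1}$ uses the KL inequality, since a nearly stationary point then has a small gap.

**Choices are fixed in advance.** We fix one dictionary for each $(z,D,\epsilon)$ and one minimizer for each weight vector. Only countably many centers and candidate points can occur, so these choices are measurable.

## 5 Main Results

For a random variable $Y$, write $\|Y\|_4=(\mathbb E|Y|^4)^{1/4}$.

**Proposition 1 (Mixture search).** *The number of calls made by Algorithm 1 has $\|\cdot\|_4$-norm at most $CHL^2/\epsilon^2$. If $\mathcal N$ $\epsilon$-covers the true envelope, the output $u$ satisfies $\mathbb E\,S(u)\le13\epsilon$.*

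This statement needs neither tameness nor a KL inequality. It is proved in Appendix A.

**Lemma 2 (Local entropy).** *For every tame family with $k$ parameters there is an integer $H_0\ge1$ with the following property. For all $z\in X$ and $D,\epsilon>0$ with $\rho D\ge\epsilon^2$, some $(z,D)$-dictionary $\mathcal N(z,D,\epsilon)$ $\epsilon$-covers every $F_p$ with $F_p(z)-f_p^\star\le D$, and*
$$
|\mathcal N(z,D,\epsilon)|\le e^{H_0}(\rho D/\epsilon^2)^k.
$$

Appendix B proves the lemma.

**Theorem 3 (Logarithmic oracle inequality).** *Let $\mathcal F$ be tame with $k$ parameters. For every $f\in\mathcal F$, every oracle satisfying (O), and every $T\ge1$, CMR satisfies*
$$
\mathbb E\,S(\widehat x_T)^2\le\frac{CL^2}{T}\Big(H_0+k\inf_{\kappa\text{ valid for }f}\log\big(2+\Lambda_T(\kappa)\big)\Big).
$$

**Theorem 4 (Matching lower bound).** *There are absolute constants $c_0,c_1>0$ with the following property. For each $k\ge7$ and $\rho,L>0$, there are a number $\Lambda_0(k)$, a compact convex set $X$ containing $x_0=0$, and a semialgebraic family $\mathcal F_k$ on $X$ with $k$ parameters, in which every $g$ has a $\rho$-Lipschitz gradient.*

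*Suppose that $\kappa$ and $T$ satisfy*
$$
c\le c_0\rho^\theta L^{1-2\theta},\qquad \Lambda:=\min\{\Lambda_T(\kappa),T\}\ge\Lambda_0(k).
$$
*Then for every method making at most $T$ calls, there are a member of $\mathcal F_k$ for which $\kappa$ is valid and an oracle satisfying (O) such that*
$$
\mathbb P\Big(S(\widehat x_T)\ge c_1L\sqrt{k\log\Lambda/T}\Big)\ge\tfrac14.
$$

The theorems are proved in Appendices C and D. The family $\mathcal F_k$ depends on neither $T$ nor $\kappa$.

**Corollary 5 (What the KL exponent measures).** *Let $k\ge7$, and fix $\kappa$ with $\theta\in(1/2,1]$ and $0<c\le c_0\rho^\theta L^{1-2\theta}$. Up to absolute constant factors,*
$$
\sup_{\mathcal F}\ \limsup_{T\to\infty}\ \frac{T\operatorname{Risk}_T(\mathcal F,\kappa)^2}{L^2\log T}\ \asymp\ k(2\theta-1),
$$
*where the supremum is over tame families with $k$ parameters, in any dimension. For $\theta=1/2$, all sufficiently large finite $\rho/c^2$, and then all sufficiently large $T$,*
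$$
\operatorname{Risk}_T(\mathcal F_k,\kappa)^2\asymp\frac{L^2}{T}\,k\log\frac{\rho}{c^2}.
$$

Indeed, for fixed $\kappa$ with $c>0$, we have $\log\Lambda_T=(1-\frac1{2\theta})\log T+O(1)$. At $\theta=1/2$, eventually $\Lambda_T=\rho/c^2$. In both cases of the corollary, the logarithmic term dominates $H_0$.

**Not knowing the family.** For semialgebraic objectives, knowledge of the family affects only the constant.

**Corollary 6 (Unknown family).** *Let $X$ be semialgebraic. There is one method, depending only on $(X,x_0,\rho,L,T)$, with the following property. For every semialgebraic family $\mathcal F$ on $X$ there is $C_{\mathcal F}<\infty$ such that*
$$
\mathbb E\,S(\widehat x_T)\le C_{\mathcal F}\,L\sqrt{\log(2+\Lambda_T(\kappa))/T}
$$
*for all $T$, all $f\in\mathcal F$, all oracles satisfying (O), and all valid $\kappa$.*

## 6 Proof Ideas and Rate Comparison

Suppose the previous phase ended with stationarity $O(\epsilon)$. The KL inequality bounds the current gap by $D=O((\epsilon/c)^{1/\theta})$. The usual descent analysis now needs $\rho D/\epsilon^2$ proximal steps, each costing $L^2/\epsilon^2$ calls. Proposition 1 replaces this number of steps by the logarithm of a dictionary size, and Lemma 2 bounds that logarithm by $H_0+k\log(\rho D/\epsilon^2)$. Phase costs grow geometrically, so the last phase determines the rate.

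The lower bound chains $\Omega(k)$ noisy searches, each of which opens a narrow gate to the next. A narrow gate normally has steep walls, and these would reveal the next target with a strong signal. We therefore insert an auxiliary block between consecutive searches. Its target may leak through the preceding gate, but is too well hidden to be guessed earlier. Its own gate is as wide as the next search region, so that gate leaks only a weak signal.

By the KL inequality and Jensen's inequality, $\mathbb E[F(\widehat x_T)-f^\star]\le c^{-1/\theta}(\mathbb E\,S(\widehat x_T)^2)^{1/(2\theta)}$. For a fixed description with $\theta>1/2$ and $c>0$, this gives the following comparison.

| Method | Class | Stationarity | Envelope gap |
|---|---|---|---|
| Elhishi et al. (2026) | KL, known description | $O(T^{-\nu_\theta})$ | $O(T^{-1/(4\theta-1)})$ |
| Nguyen et al. (2026) | KL, unknown description | $\widetilde O(T^{-\nu_\theta})$ | not stated |
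| CMR | tame and KL, unknown description | $O(\sqrt{\log T/T})$, sharp | $O((\log T/T)^{1/(2\theta)})$ |

The last row is consistent with the known dimension-free lower bounds, whose hard instances do not lie in a single tame family.

## 7 Limitations and Conclusion

On tame families, finding a nearly stationary point costs about $k\log\Lambda_T$ times as many calls as certifying one. This overhead is necessary in the worst case, and it can be attained without knowing the description or the horizon.

CMR is not a practical algorithm. It builds large dictionaries and globally minimizes known nonconvex mixtures. Our proof gives no effective bound on $H_0$, so the improvement over restart may begin only at large budgets. The lower bound concerns the hardest families with $k\ge7$, and particular families can be easier. We leave open which families admit the same rate with efficient computation.

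## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.
- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford (2021). Stochastic bias-reduced gradient methods. *NeurIPS*.
- B. Awerbuch, R. Kleinberg (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*.
- E. Chzhen, S. Schechtman (2026). On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.
- D. Davis, D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*.
- D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee (2020). Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*.
- L. van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
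- A. Elhishi, C. Roux, A. d'Aspremont (2026). Restart and adaptive acceleration in stochastic gradient methods. arXiv:2606.21354.
- I. Fatkhullin, J. Etesami, N. He, N. Kiyavash (2022). Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. *NeurIPS*.
- D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth (2019). The complexity of making the gradient small in stochastic convex optimization. *COLT*.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- I. Komargodski, M. Naor, E. Yogev (2019). White-box vs. black-box complexity of search problems: Ramsey and graph property testing. *Journal of the ACM*.
- K. Kurdyka (1998). On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*.
- K. Kurdyka, A. Parusiński (2006). Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Advanced Studies in Pure Mathematics* 43.
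- S. Masiha, N. Kiyavash, P. Thiran (2026). Sharp first-order lower bounds under $\alpha$-Polyak–Łojasiewicz conditions. arXiv:2606.28278.
- B. T. Nguyen, K. D. Nguyen, B. T. Huynh (2026). Adaptive restart under unknown KL geometry in stochastic weakly-convex optimization. arXiv preprint, October 2026.
- N. Littlestone, M. Warmuth (1994). The weighted majority algorithm. *Information and Computation*.
- A. Onshuus, A. Quiroz (2015). Metric entropy estimation using o-minimality theory. arXiv:1511.07098.
- Y. Yomdin, G. Comte (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834.

# Supplementary Analysis

## A Mixture Search Analysis

This appendix proves Proposition 1.

### A.1 Query points

Let $\bar F_t=\sum_j\mu_t(j)F_j$. The function $\bar F_t+\epsilon\|\cdot-z\|$ is continuous and coercive. By (2), projection onto $X$ does not increase it. Thus $u_t$ exists and minimizes this function over all of $\mathbb R^d$. Comparison with $z$ and first-order optimality give
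$$
\|u_t-z\|\le D/\epsilon,\qquad\|\nabla\bar F_t(u_t)\|\le\epsilon.
$$
Put $e_{t,j}=\|\nabla F_j(u_t)-\nabla F(u_t)\|$. The choice of $A$ and the triangle inequality give
$$
e_{t,j}\le2^A\epsilon,\qquad\sum_j\mu_t(j)e_{t,j}\ge S(u_t)-\epsilon. \tag{4}
$$

### A.2 One round

Condition on the past and on the level $a$. Each probe has error greater than $2^a\epsilon$ with probability at most $1/16$. Call the round *accurate* if at most $a$ probes do. It is inaccurate with probability at most
$$
2^{2a+1}16^{-(a+1)}=4^{-a}/8.
$$
In an accurate round, the median in Step 4 is within $2^a\epsilon$ of $e_{t,j}$, simultaneously for all $j$. So every $j$ with $e_{t,j}>3\cdot2^a\epsilon$ is halved, and no $j$ with $e_{t,j}\le\epsilon$ is halved.

Let $m_t$ be the $\mu_t$-mass of the halved indices. For every $v\ge0$ we have $\sum_{a\ge0:\,2^a<v}2^a\ge v-1$. With (4), this gives
$$
\mathbb E[m_t\mid\text{past}]\ge\frac7{8\Gamma}\sum_j\mu_t(j)\Big(\frac{e_{t,j}}{3\epsilon}-1\Big)\ge\frac{7\,(S(u_t)-4\epsilon)}{24\,\Gamma\epsilon}. \tag{5}
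$$

### A.3 Total weight

Suppose that $F_{j_\star}$ witnesses the covering property. Let $R$ count the halvings of its weight. They occur only in inaccurate rounds, so
$$
\mathbb ER\le\Gamma H\sum_{a=0}^A\frac{2^a}{\Gamma}\cdot\frac{4^{-a}}8\le\frac H4.
$$
Round $t$ multiplies the total weight by $1-m_t/2$. Therefore $2^{-R}\le|\mathcal N|\exp(-\frac12\sum_tm_t)$, and
$$
\sum_t\mathbb Em_t\le2H+\tfrac12H\log2\le2.35H.
$$
Summing (5) over the $\Gamma H$ rounds gives $\mathbb E\,S(u)\le4\epsilon+\frac{24}7(2.35)\epsilon\le13\epsilon$.

### A.4 Call accounting

Let $n_0=16\cdot1056L^2/\epsilon^2$. A round at level $a$ costs at most $(2a+1)4^{-a}n_0\le n_0$ calls. The total cost $N$ therefore satisfies
$$
\mathbb EN\le Hn_0\sum_{a\ge0}(2a+1)2^{-a}=6Hn_0.
$$
Round costs depend only on the independent levels. Since $e^v\le1+2v$ on $[0,1]$, we obtain $\mathbb E\exp(N/(Hn_0))\le e^{12}$. Hence $\|N\|_4\le CHn_0$, whether or not the dictionary covers $F$. ∎

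## B Entropy of Tame Families

This appendix proves Lemma 2. We use $C^1$ cell decomposition, definable choice, the fiber dimension formula, and the uniform bound on the number of monotonicity intervals in a definable family (van den Dries, 1998). We also use two metric facts.

- **(M1)** Every definable set is a finite union of definable sets with the Whitney arc property: any two points of a piece are joined within that piece by an arc whose length is at most a constant times their distance (Kurdyka and Parusiński, 2006).
- **(M2)** For a uniformly bounded definable family of sets of dimension at most $k$, there is a constant $K$ such that every member has a $\tau$-net of at most $K\tau^{-k}$ of its own points, for all $\tau\in(0,1]$ (Yomdin and Comte, 2004, Chapter 5).

### B.1 Lipschitz reparametrization

**Lemma 7.** *Let $B$ be the closed unit ball of $\mathbb R^d$. Let $h:Q\times B\to[-1,1]$ be definable, and suppose each $h_q=h(q,\cdot)$ is $1$-Lipschitz. Then there is a bounded definable map $\Psi$ from $Q$ to a Euclidean space such that*
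$$
\|h_q-h_{q'}\|_\infty\le\|\Psi(q)-\Psi(q')\|\qquad\text{for all }q,q'\in Q.
$$

*Proof.* It suffices to prove the claim on each piece of a finite definable partition of $Q$. To combine the maps, pad them with zeros to a common dimension and append the coordinate $2l$ on piece $l$.

We induct on $n=\dim Q$. The case $n=0$ is immediate. By cell decomposition and a definable bijection, assume that $Q$ is open in $(0,1)^n$. The induction hypothesis lets us discard definable subsets of dimension less than $n$. After each removal or partition, we pass to the interior.

*Step 1: generic regularity.* The function $h$ is $C^1$ on an open dense definable set $W\subseteq Q\times\operatorname{int}B$. By the fiber dimension formula, we may assume that each fiber $W_q$ has full measure in $B$.

For each $u$ in a countable dense subset of $B$, the function $h(\cdot,u)$ is continuous outside a null set. Since the $h_q$ are uniformly Lipschitz, $q\mapsto h_q$ is continuous in the supremum norm outside a null set. Its discontinuity set is definable and thus has dimension less than $n$. We discard it.

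*Step 2: bounded parameter derivatives.* Let $E_q=\{\nabla_qh(q,u):u\in W_q\}$. For a definable selection $u(q)\in W_q$, put
$$
\Psi_u(q)=\big(u(q),\,h(q,u(q))\big)\in[-1,1]^{d+1}.
$$
Wherever the selection is differentiable, the chain rule and $\|\nabla_uh\|\le1$ give
$$
|\langle(\nabla_qh)(q,u(q)),v\rangle|\le2\|D\Psi_u(q)v\|\qquad(v\in\mathbb R^n). \tag{6}
$$

Suppose $E_q$ were unbounded for all $q$ in an open box $O$. Choose $u_R(q)$, definably in $(R,q)$, with $\|(\nabla_qh)(q,u_R(q))\|\ge R$. By (6), $\int_O\|D\Psi_{u_R}\|\ge R\operatorname{vol}(O)/2$.

On the other hand, restrict a coordinate of $\Psi_{u_R}$ to an axis-parallel line. It takes values in $[-1,1]$, and its number of monotonicity intervals is bounded independently of the line and of $R$. By Fubini's theorem, the integral is bounded independently of $R$, a contradiction. After another removal, every $E_q$ is therefore bounded.

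*Step 3: a spanner.* Partition $Q$ so that $r=\dim\operatorname{span}E_q$ is constant. Choose definable selections $u_1,\dots,u_r$ whose vectors $(\nabla_qh)(q,u_i(q))$ span a parallelepiped with at least half the supremal $r$-volume among $r$-tuples from $E_q$. By Cramer's rule, every element of $E_q$ is a combination of these vectors with coefficients in $[-2,2]$.

After a final removal, the selections are $C^1$. Set $\Psi(q)=(q,\Psi_{u_1}(q),\dots,\Psi_{u_r}(q))$. By (6),
$$
|\langle\nabla_qh(q,u),v\rangle|\le4r\|D\Psi(q)v\|\qquad\text{for all }u\in W_q. \tag{7}
$$
This also holds when $r=0$.

*Step 4: integration.* Let $\gamma$ be a segment in $Q$ from $q$ to $q'$. By Fubini's theorem, for almost every $u$ we have $(\gamma(t),u)\in W$ for almost every $t$. The function $t\mapsto h(\gamma(t),u)$ is continuous and definable, hence absolutely continuous. Integrating (7) and using continuity in $u$ gives
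$$
\|h_q-h_{q'}\|_\infty\le4r\operatorname{length}(\Psi\circ\gamma).
$$
The map $\Psi$ is $C^1$ and has $q$ among its coordinates. So this length equals $(1+o(1))\|\Psi(q')-\Psi(q)\|$ as $q'\to q$.

Thus $\Psi(q)\mapsto h_q$ has pointwise Lipschitz constant at most $4r$ everywhere on $\Psi(Q)$, and it stretches rectifiable arcs by at most that factor. By (M1), it is Lipschitz on each of finitely many definable pieces of $\Psi(Q)$. Rescale $\Psi$ and combine the pieces. ∎

### B.2 Proof of Lemma 2

Let $Q$ be the definable set of tuples $q=(p,z,D,\epsilon)\in P\times X\times(0,\infty)^2$ with $\Lambda:=\rho D/\epsilon^2\ge1$ and $F_p(z)-f_p^\star\le D$. Define
$$
h_q(u)=\frac{\nabla F_p(z+(D/\epsilon)u)}{4\Lambda\epsilon},\qquad u\in B.
$$
By (2), $\|h_q(0)\|\le2\sqrt{\rho D}/(4\Lambda\epsilon)\le1/2$. The Lipschitz constant of $h_q$ is at most $2\rho(D/\epsilon)/(4\Lambda\epsilon)=1/2$.

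Apply Lemma 7 to each coordinate of $h$ and concatenate the resulting maps. This gives one bounded definable map $\Psi$ with
$$
\sup_{u\in B}\|h_q(u)-h_{q'}(u)\|\le\|\Psi(q)-\Psi(q')\|.
$$
The sets $\{\Psi(p,z,D,\epsilon):(p,z,D,\epsilon)\in Q\}$, indexed by $(z,D,\epsilon)$, form a uniformly bounded definable family. Each has dimension at most $k$. By (M2), each has a $1/(4\Lambda)$-net of size at most $K(4\Lambda)^k$. Choose one parameter $p$ for each net point. The corresponding envelopes form the required dictionary, with any integer $H_0\ge\max\{1,\log(4^kK)\}$. ∎

## C Restart Analysis and the Oracle Inequality

### C.1 One phase

Let $N_i$ be the cost of phase $i$ when CMR runs without a budget. Put $D_i=\min\{F(x_0),F(x_{i-1})\}-f^\star$.

**Lemma 8.** *Conditionally on the earlier phases,*
$$
\|S(x_i)\|_4\le C\epsilon_i,\qquad\|N_i\|_4\le C4^i\big(H_0+k\log(2+\rho D_i/\epsilon_i^2)\big).
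$$

*Proof.* Let $e$ be the absolute error of the median norm of three $\eta$-probes, as an estimate of $S$. Let $e'$ be the vector error norm of one probe. The event $e>v$ requires two probes to err by more than $v$, so
$$
\mathbb P(e>v)\le3\,\mathbb P(e'>v)^2\le3\eta^2v^{-2}\,\mathbb P(e'>v).
$$
Integration gives $\mathbb Ee^4\le6\eta^4$.

The accepted point has stationarity at most $2^{12}\epsilon_i$ plus the largest verification error in the phase. The fourth moment of that largest error is at most $\sum_{j\ge0}2\cdot6\cdot4^{-j}\epsilon_i^4=16\epsilon_i^4$. This proves the first bound, given termination, which we show next.

In trial $j$, Lemma 2 gives $\log|\mathcal N|\le H_0+2^jH_0\le H$. Conditionally on being reached, the trial therefore has cost at most $C4^i2^jH_0$ in $\|\cdot\|_4$, including verification.

Let $j_\star$ be the least $j\ge0$ with $\exp(2^jH_0/k)\ge\rho D_i/\epsilon_i^2$. For $j\ge j_\star$, the dictionary at one of the two centers covers $F$. By Proposition 1, the verification statistic for that center has mean at most $15\epsilon_i$. The trial thus fails with conditional probability at most $15/2^{12}\le4^{-4}$. The phase terminates almost surely, and Minkowski's inequality gives
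$$
\|N_i\|_4\le C4^iH_0\sum_{j\ge0}2^j4^{-(j-j_\star)_+}\le C4^i2^{j_\star}H_0.
$$
By minimality of $j_\star$, we have $2^{j_\star}H_0\le H_0+2k\log(2+\rho D_i/\epsilon_i^2)$. ∎

### C.2 Proof of Theorem 3

Fix a valid $\kappa$ and put $H_T=H_0+k\log(2+\Lambda_T(\kappa))$. If $H_T>T$, the claim follows from $S\le4L$. Otherwise, let $n\ge0$ be the largest integer with $4^nH_T\le T$.

For $1\le i\le n$ we have $\epsilon_i\ge L/\sqrt T$. Put $U_i=S(x_{i-1})/\epsilon_i$. Lemma 8 and $S(x_0)\le4L$ give $\|U_i\|_4\le C$. Validity gives $D_i\le\Delta$ and, if $c>0$, also $D_i\le(U_i\epsilon_i/c)^{1/\theta}$. Since $1/\theta\le2$,
$$
\rho D_i/\epsilon_i^2\le(1+U_i)^2\Lambda_T(\kappa).
$$
Using $\log(1+U_i)\le U_i$ and $k\log2\le H_T$ in Lemma 8, we obtain the unconditional bound $\|N_i\|_4\le C4^iH_T$.

Write $\widehat x_T=x_I$. For $i<n$, Markov's inequality gives
$$
\mathbb P(I=i)\le\mathbb P(N_1+\dots+N_{i+1}>T)\le C4^{4(i-n)}.
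$$
By Cauchy–Schwarz,
$$
\mathbb E\,S(x_I)^2\le\sum_{i\ge0}\|S(x_i)\|_4^2\,\mathbb P(I=i)^{1/2}\le CL^2\Big(\sum_{i<n}4^{-i}4^{2(i-n)}+\sum_{i\ge n}4^{-i}\Big)\le CL^24^{-n}.
$$
Finally, $4^{-n}\le4H_T/T$. The method does not depend on $\kappa$, so we may take the infimum over valid descriptions. ∎

### C.3 Proof of Corollary 6

Fix a Boolean combination of polynomial sign conditions of given degrees, and regard all its coefficients as parameters. The coefficient vectors for which it describes the graph of an objective on $X$ form a semialgebraic set. This produces countably many tame families $\mathcal F^{(1)},\mathcal F^{(2)},\dots$. Every semialgebraic family on $X$ is contained in one of them.

If $T<4$, return $x_0$. Otherwise, for each $m\le\sqrt T/2$, run CMR for $\mathcal F^{(m)}$ with $T_m=\lfloor T/(4m^2)\rfloor$ calls, obtaining $x^{(m)}$. Spend another $T_m$ calls on a probe $V_m$ at that point. The total is at most $T$.

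By (3), the error $e_m=\big|\|V_m\|-S(x^{(m)})\big|$ satisfies $\mathbb Ee_m^2\le CL^2m^2/T$. Return the candidate minimizing $\|V_m\|+r_m$, where $r_m=Lm^4/\sqrt T$. For every $m\le\sqrt T/2$,
$$
S(\widehat x_T)\le S(x^{(m)})+e_m+r_m+\sum_l(e_l-r_l)_+.
$$
Since $(e-r)_+\le e^2/(4r)$, the last sum has expectation at most $CL/\sqrt T$.

Choose $m$ with $\mathcal F\subseteq\mathcal F^{(m)}$. If $T\ge4m^2$, apply Theorem 3 using $T_m\ge T/(8m^2)$ and $\Lambda_{T_m}\le\Lambda_T$. For smaller $T$, use $S\le4L$. ∎

## D The Lower Bound

This appendix proves Theorem 4. The substitution $g(x)=(L^2/\rho)\tilde g(\rho x/L)$ multiplies $S$ by $L$ and $c$ by $\rho^\theta L^{1-2\theta}$, and preserves $\Lambda_T$. We may therefore assume $\rho=L=1$.

Put $r=\lfloor(k+3)/10\rfloor\ge k/16$ and $J=2r-1$. Throughout, $M\ge M_0(k)$, where $M_0(k)$ is sufficiently large.

### D.1 A chain with two scales

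Write $z=(z_1,\dots,z_J)\in(\mathbb R^5)^J$. Set $w_j=1$ for odd $j$ and $w_j=M$ for even $j$. Choose targets $p_j\in\mathbb R^5$ with $\|p_j\|\le Mw_j$, and put $t_j=\|z_j-p_j\|$. We say that $z$ *hits* $j$ if $t_j<2w_j$.

Let $\chi(t)$ equal $1$ on $[0,1]$, equal $1-3(t-1)^2+2(t-1)^3$ on $[1,2]$, and vanish for $t\ge2$. Then $-2\le\chi'\le0$. Let
$$
\omega(t)=-\int_t^\infty\min\{v,\,1,\,(3M^2+1-v)_+\}\,dv.
$$
This function is nondecreasing and $1$-Lipschitz, with values in $[-3M^2,0]$. It equals $-3M^2+t^2/2$ on $[0,1]$ and has slope one on $[1,3M^2]$. With $\chi_0=1$ and $\chi_j=\chi(t_j/w_j)$, define
$$
\phi(z)=\sum_{j=1}^J\chi_{j-1}\,\omega(t_j),\qquad\psi(z)=M^2\sum_{j=1}^J(\|z_j\|-M^2)_+^2,\qquad\Phi=\phi+\psi.
$$
The minimum of $\Phi$ is $-3JM^2$, attained at $z=p$.

Each summand has a $CM^2$-Lipschitz gradient and involves at most two consecutive blocks. Hence $\nabla\Phi$ is $\beta M^2$-Lipschitz for an absolute constant $\beta\ge2$.

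The block gradient $\nabla_j\phi$ vanishes when $t_j=0$. Otherwise it equals $\lambda_j(z_j-p_j)/t_j$, where
$$
\lambda_j=\chi_{j-1}\,\omega'(t_j)+w_j^{-1}\chi'(t_j/w_j)\,\omega(t_{j+1}).
$$
The second term is absent for $j=J$. Both terms are nonnegative, and $\lambda_j\le7M^2$. Thus
$$
\|\nabla\phi\|\le\sigma:=7\sqrt J\,M^2.
$$

**Lemma 9 (Geometry of the chain).** *If $\|\nabla\Phi(z)\|<1$, then $t_j<1$ for all $j$. Moreover, at every point,*
$$
\Phi-\min\Phi\le3JM^2\min\{1,\|\nabla\Phi\|^2\}+\frac{\|\nabla\Phi\|^2}{4M^2}. \tag{8}
$$

*Proof.* If $\nabla_j\psi\ne0$, then $\|z_j\|>M^2\ge\|p_j\|$, so $\langle z_j,z_j-p_j\rangle\ge0$. Therefore $\|\nabla\Phi\|^2\ge\|\nabla\phi\|^2+\|\nabla\psi\|^2$.

Suppose $j$ is the first index with $t_j\ge1$. Then $\chi_{j-1}=1$. If $t_j\le3M^2$, then $\lambda_j\ge1$. Otherwise $\|z_j\|>2M^2$, and $\|\nabla_j\psi\|\ge1$. This proves the first claim.

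We always have $\psi=\|\nabla\psi\|^2/(4M^2)$ and $\phi+3JM^2\le3JM^2$. When all $t_j<1$, we also have $\phi+3JM^2=\frac12\|\nabla\phi\|^2$. Together with the first claim, these give (8). ∎

### D.2 The searches are sequential

Let $l$ be the largest even index hit by $z$, and let $\Pi(z)$ project onto blocks $l$ and $l+1$. If no even index is hit, let $\Pi(z)$ project onto block $1$. Define the auxiliary oracle
$$
Y(z)=\nabla\phi(z)+\sigma\,\Pi(z)\xi,\qquad\xi\sim N(0,I).
$$
Then $\mathbb E\|Y\|^2\le11\sigma^2$. Put
$$
n=\lfloor\sigma^2\log M/64\rfloor,\qquad N=\lfloor rn/2\rfloor\ge r\sigma^2\log M/130.
$$

**Lemma 10 (Sequential search).** *Draw the $p_j$ independently and uniformly from their balls. A method that makes at most $N$ calls to $Y$ returns a point hitting $J$ with probability at most $5/8$.*

*Proof.* Treat the output as query $N+1$, and let the method repeat it indefinitely. A point independent of $p_l$ hits $l$ with probability at most $(2/M)^5$.

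*A staged experiment.* For odd $j$, define $Y^{(j)}$ like $Y$, but keep only the first $j$ summands of $\phi$ and use only even indices below $j$ in $\Pi$. This oracle depends only on $p_1,\dots,p_j$. It agrees with $Y$ at every point that hits none of $j,\dots,J$.

Start in stage $1$. In stage $j$, answer each query that does not hit $j$ using $Y^{(j)}$. A query that hits $j$ ends the stage and is passed, unanswered, to stage $j+2$. The experiment ends when stage $J$ ends. Let $\tau_j$ be the number of answers given in stage $j$, with $\tau_j=\infty$ if that stage is never completed.

The experiment up to the end of stage $j$ is independent of every $p_l$ with $l>j$. Let $\mathcal B$ be the event that one of the first $N+1$ queries, while examined in some stage $j$, hits an index $l>j$. Since $N=O_k(M^4\log M)$,
$$
\mathbb P(\mathcal B)\le(N+1)J^2(2/M)^5\le1/8.
$$
Couple the staged and true experiments using the same randomness. Outside $\mathcal B$, their first $N+1$ queries agree for as long as the staged experiment runs. Hence, outside $\mathcal B$, a true output that hits $J$ implies $\sum_j\tau_j\le N$.

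*One stage is usually long.* Condition on stage $j$ being reached, on its starting history, and on $p_1,\dots,p_{j-1}$. The target $p_j$ is still uniform in the ball of radius $M$.

Run the method for $n$ answers from $Y^{(j)}$, ignoring hits, and let $\mathbb P_1$ be the joint law of $p_j$ and the transcript. Let $\mathbb P_0$ be the corresponding law when the answers are computed with $0$ in place of $p_j$. Let $E$ be the event that one of the $n+1$ queries hits $j$. The conditional probability of $\tau_j\le n$ equals $\mathbb P_1(E)$, while
$$
\mathbb P_0(E)\le(n+1)(2/M)^5\le M^{-1/2}.
$$

At any query, the two answer distributions have the same covariance. Their means differ only through the summand $\chi_{j-1}\omega(t_j)$. If $j>1$ and the query does not hit $j-1$, the means agree. Otherwise, the difference is supported on blocks that carry noise.

In block $j$, the difference has norm at most $2$. In block $j-1$, when present, its norm is at most
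$$
\frac2M\,\big|\omega(\|z_j-p_j\|)-\omega(\|z_j\|)\big|\le\frac{2\|p_j\|}M\le2.
$$
Each answer therefore contributes at most $4/\sigma^2$ to the relative entropy of $\mathbb P_1$ with respect to $\mathbb P_0$. The chain rule and data processing give
$$
\mathbb P_1(E)\le\frac{4n/\sigma^2+\log2}{\frac12\log M}\le\frac14.
$$

*Conclusion.* If $\sum_j\tau_j\le N$, then at least $r/2$ of the $r$ stages have $\tau_j\le n$. The expected number of such stages is at most $r/4$, so this has probability at most $1/2$. Adding $\mathbb P(\mathcal B)$ proves the lemma. ∎

### D.3 The hard family

Let $X=\{x:\|x_j\|\le1/(4\sqrt J)\text{ for all }j\}$. For $M\ge M_0$, $0<\epsilon\le M^{-5}$, and targets $p$ as above, set
$$
s=\beta M^2\epsilon,\qquad g(x)=\epsilon s\,\Phi(x/s).
$$
These objectives form the family $\mathcal F_k$. It is semialgebraic and has $5J+2\le k$ parameters $(p,M,\epsilon)$, to which dummy parameters may be added. The gradient $\nabla g(x)=\epsilon\nabla\Phi(x/s)$ is $1$-Lipschitz, and the minimizer $sp$ lies in $X$.

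Let $x\in X$ have proximal point $y$. Then $S(x)=2\|x-y\|\le1$, and $\nabla F(x)$ is the sum of $\nabla g(y)$ and a normal vector to $X$ at $y$.

If block $y_j$ lies on its boundary sphere, then $\|y_j/s\|\ge5M^2$, so $\nabla_j\phi(y/s)=0$. In that block, the gradient and the normal vector are both nonnegative multiples of $y_j$. In every other block, the normal vector vanishes. Hence $\|\nabla g(y)\|\le S(x)$.

Lemma 9 now has two consequences. If $S(x)<\epsilon$, then $\|y_J/s-p_J\|<1$ and $\|x-y\|<s$. Thus
$$
S(x)<\epsilon\quad\Longrightarrow\quad x/s\text{ hits }J. \tag{9}
$$
Also, $F(x)=g(y)+S(x)^2/4$, so (8) gives
$$
F(x)-f^\star\le3\beta JM^4\min\{\epsilon,S(x)\}^2+\beta S(x)^2. \tag{10}
$$

### D.4 Proof of Theorem 4

Set $c_0=1/(2\beta)$ and choose
$$
M=\Lambda^{1/12},\qquad\epsilon^2=10^{-5}\,r\log M/T.
$$
For sufficiently large $\Lambda_0(k)$, we have $M\ge M_0$ and $\epsilon^2\le M/T\le M^{-11}$. These parameters are therefore admissible.

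*Validity of the description.* Since $\psi(0)=0$ and $\phi\le0$,
$$
F(0)-f^\star\le g(0)-f^\star\le3\beta JM^4\epsilon^2\le\Lambda/T\le\Delta.
$$
If $c=0$, nothing more is needed. Otherwise put $\alpha=2-1/\theta\in[0,1]$. Definition (1) gives $\Lambda\le c^{-1/\theta}T^{\alpha/2}$, so
$$
\min\{\epsilon,S\}^2\le\epsilon^\alpha S^{1/\theta}\le MT^{-\alpha/2}S^{1/\theta}\le M^{-11}(S/c)^{1/\theta}.
$$
The first term of (10) is thus at most $\frac12(S/c)^{1/\theta}$. So is the second, because $S\le1$ and $c\le1/(2\beta)$. Hence $\kappa$ is valid for every choice of $p$.

*The oracle.* Let $\pi=44\sigma^2\epsilon^2\le1$. With a fresh Bernoulli$(\pi)$ variable $Z$, independent of the Gaussian noise, define
$$
G(x)=\epsilon\nabla\psi(x/s)+\frac Z\pi\,\epsilon\,Y(x/s).
$$
Its mean is $\nabla g(x)$. The first term has norm at most $2\|x\|/\beta\le1/4$. The second has second moment at most $11\sigma^2\epsilon^2/\pi=1/4$. Thus (O) holds with $L=1$.

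*Reduction.* The function $\psi$ does not depend on $p$. A method making $T$ calls to $G$ can therefore be simulated by calling $Y$ only when $Z=1$. By Markov's inequality, the simulation needs more than $N$ calls with probability at most
$$
\pi T/N\le44\cdot130\cdot10^{-5}<1/8.
$$
Stop the simulation if this happens. Lemma 10 and (9) then give $\mathbb P(S(\widehat x_T)<\epsilon)\le5/8+1/8$ for random $p$. Consequently, for some fixed $p$, with probability at least $1/4$,
$$
S(\widehat x_T)\ge\epsilon\ge\sqrt{\frac{10^{-5}}{192}\cdot\frac{k\log\Lambda}{T}}.
$$
This proves Theorem 4. ∎
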